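\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm,geometry,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cV}{\mathcal V}
\newcommand{\one}{\mathbf 1}
\newcommand{\bx}{\bm x}
\newcommand{\by}{\bm y}
\newcommand{\bz}{\bm z}
\newcommand{\bq}{\bm q}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Exact Tail Exponents for First-Order Algorithms\\ with Subgaussian Disorder}
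\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dynamical Mean Field Theory (DMFT) predicts the behavior of a General First Order Method run on a large random matrix. Dandi, Gamarnik, Pernice and Zdeborov\'a proved by the cavity method that, for subgaussian entries and Lipschitz non-linearities, empirical averages converge in probability to their DMFT values. Under the same assumptions, we determine how likely the prediction is to fail. For every small $\eps>0$, an excess of $\eps$ has probability $\exp(-NJ(\eps)+o(N))$, where $J$ is the value of an explicit entropy minimization and does not depend on the law of the entries. The restriction to small $\eps$ is necessary, already for Rademacher entries. The main step is a cavity estimate showing that a few very large coordinates are never the cheapest way to produce a small deviation.
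\end{abstract}

\noindent\textbf{Keywords:} Dynamical Mean Field Theory, Large Deviations, Universality.

\section{Introduction}

Many algorithms in high-dimensional statistics alternate products with a random matrix and coordinate-wise maps. Dynamical Mean Field Theory (DMFT), which comes from spin glass physics \cite{SZ82}, replaces such an algorithm by two low-dimensional random processes. Dandi, Gamarnik, Pernice and Zdeborov\'a \cite{DGPZ26} justified this replacement by a rigorous cavity argument for all General First Order Methods (GFOM) \cite{CMW20} with Lipschitz non-linearities and i.i.d.\ subgaussian entries. Their theorem is a law of large numbers, and leaves open the probability of a run that departs from the prediction.

What is known about this probability depends on the matrix. Exponential upper bounds, with unidentified constants, are available for Gaussian matrices \cite{RV18,Ree25,CCPV25} and for rotationally invariant ones \cite{CR23}. For independent non-Gaussian entries, the limit is universal \cite{BLM15,CL21}, and for Approximate Message Passing four moments suffice \cite{DK26}. Han \cite{Han24} bounds the moments of the error by negative powers of $N$, and allows a growing number of steps. Exact exponents are known for Langevin spin glass dynamics with bounded spins and Gaussian couplings \cite{BG95,BG97}. Dembo, Lubetzky and Zeitouni \cite{DLZ21} compared Gaussian and non-Gaussian asymmetric couplings on the exponential scale to obtain almost sure convergence. The closest analogue of our result concerns the top eigenvalue of a subgaussian Wigner matrix. Its rate function is universal near the spectral edge, but can cease to be so further out, where the eigenvector localizes \cite{GH20,AGH21,CDG23}.

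Here we compute the exact exponent of small deviations under the hypotheses of \cite{DGPZ26}. The non-linearities may be unbounded and non-smooth, the fields need not carry any noise, and the DMFT covariances may be singular.

\subsection{Gradient Descent for Least Squares Example}

\paragraph{Setup.} Let $X\in\R^{N\times d}$, and suppose that we observe $X\bm\theta+\bm w^1$, with $\bm w^1$ standard Gaussian. Gradient descent on the square loss is the recursion
\[
\bm u^t=X\bm v^{t-1}-X\bm\theta-\bm w^1,\qquad \bm v^t=\bm v^{t-1}-\eta X^\top\bm u^t .
\]

\paragraph{The Question.} DMFT gives the limit of the training error $\frac1N\sum_i(u_i^t)^2$. We ask for the probability that the error exceeds this limit by $\eps$. The updates are unbounded, so a single coordinate of size $\sqrt N$ can change the whole trajectory. Such a coordinate appears with probability $e^{-O(N)}$, which is the scale we want to resolve.

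\subsection{General First Order Methods}

\begin{definition}[\cite{CMW20,DGPZ26}]\label{def:gfom}
Fix $T$ and functions $F_t,G_t:\R^{2t+1}\to\R$, acting coordinate-wise. Starting from $\bm\theta,\bm v^0\in\R^d$ and $\bm b^*=X\bm\theta$, set, for $t=1,\dots,T$,
\[
\begin{aligned}
\bm b^t&=X\bm v^{t-1}, & \bm u^t&=F_t(\bm b^*,\bm b^1,\dots,\bm b^t;\bm w^1,\dots,\bm w^t),\\
\bm h^t&=X^\top\bm u^t, & \bm v^t&=G_t(\bm h^1,\dots,\bm h^t;\bm v^0,\tilde{\bm w}^1,\dots,\tilde{\bm w}^t).
\end{aligned}
\]
\end{definition}

Write $b=(b^*,b^1,\dots,b^T)$ and $v=(\theta,v^0,\dots,v^{T-1})$, and let $u,h,w,\tilde w$ collect the times $1,\dots,T$. We study
\[
\mu_N=\frac1N\sum_{i=1}^N\delta_{(w_i,b_i)},\qquad \nu_N=\frac1d\sum_{j=1}^d\delta_{(\theta_j,v_j^0,\tilde w_j,h_j)} .
\]
Every $u^t$ and $v^t$ is a Lipschitz function of the recorded variables. The ratio $\alpha=d/N$ is fixed.

\subsection{DMFT Equations and Rate Function}

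The DMFT laws $(\mu_*,\nu_*)$ are built recursively in $t$ from
\begin{equation}\label{eq:dmft}
b^t=g^t+\alpha\sum_{s<t}\E[\partial_{\tilde g^s}v^{t-1}]\,u^s,\qquad
h^t=\tilde g^t+\E[\partial_{b^*}u^t]\,\theta+\sum_{s\le t}\E[\partial_{g^s}u^t]\,v^{s-1}.
\end{equation}
Here $(b^*,g^1,\dots,g^T)\sim N(0,\alpha\E[vv^\top])$ and $\tilde g\sim N(0,\E[uu^\top])$ are independent of $\theta,v^0$ and the noise. For non-smooth $F_t,G_t$ one mollifies and passes to the limit, as in \cite{DGPZ26}.

Now let $(\mu,\nu)$ be any pair of laws with finite second moments on the same two spaces, and put
\[
C_v=\alpha\E_\nu[vv^\top],\qquad C_u=\E_\mu[uu^\top],\qquad M_0=\E_\mu[ub^\top].
\]
Call the pair \emph{balanced} if $M_0=\alpha\E_\nu[hv^\top]$. Let $\nu_0$ be the law of $(\theta_j,v^0_j)$, let $\gamma_C=N(0,C)$ and $\gamma=N(0,I_T)$, and write $H$ for relative entropy and $C^+$ for the pseudo-inverse. For a balanced pair define
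\begin{equation}\label{eq:rate}
I(\mu,\nu)=H(\mu\mid\gamma\otimes\gamma_{C_v})+\alpha H(\nu\mid\nu_0\otimes\gamma\otimes\gamma_{C_u})-\tfrac12\tr\big(C_u^+M_0C_v^+M_0^\top\big).
\end{equation}
For all other pairs of laws, set $I=\infty$.

\subsection{Main Result}

The hypotheses are those of \cite{DGPZ26}.
\begin{itemize}
\item[(A1)] $X$ has i.i.d.\ centered entries of variance $1/N$ and subgaussian norm at most $\sigma/\sqrt N$. The law of $\sqrt NX_{11}$ may depend on $N$.
\item[(A2)] The pairs $(\theta_j,v_j^0)$ are i.i.d.\ with a subgaussian law $\nu_0$, and independent of $X$.
\item[(A3)] $F_t$ and $G_t$ are Lipschitz.
\item[(A4)] All $w_i^t,\tilde w_j^t$ are independent standard Gaussians, independent of $(X,\bm\theta,\bm v^0)$.
\end{itemize}

\begin{theorem}\label{thm:main}
Assume (A1)--(A4). Let $\psi,\phi$ be continuous functions of at most quadratic growth, and put
\[
\Phi(\mu,\nu)=\int\psi\,d(\mu-\mu_*)+\int\phi\,d(\nu-\nu_*),\qquad J(\eps)=\inf\{I(\mu,\nu):\Phi(\mu,\nu)\ge\eps\}.
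\]
Either $\Phi(\mu_N,\nu_N)=0$ almost surely for every $N$, or there are $\eps_0,c,C>0$ such that, for all $0<\eps<\eps_0$,
\[
\lim_{N\to\infty}\frac1N\log\PP\big(\Phi(\mu_N,\nu_N)\ge\eps\big)=-J(\eps),\qquad c\eps^2\le J(\eps)\le C\eps^2 .
\]
The function $J$ does not depend on the law of the entries, and $\eps_0$ depends on it only through $\sigma$.
\end{theorem}

\begin{remark}
Applying the theorem to $\pm\Phi$ recovers the main theorem of \cite{DGPZ26}, with almost sure convergence and for a larger class of test functions. The horizon $T$ is fixed, as it is there. Our proof does not give a numerical value for $\eps_0$.
\end{remark}

The threshold $\eps_0$ cannot be removed.

\begin{proposition}\label{prop:sharp}
There are a GFOM with $T=1$, bounded Lipschitz test functions and $\eps>0$ with the following properties. We have $J(\eps)\ge1$, and $\PP(\Phi(\mu_N,\nu_N)\ge\eps)$ is at most $e^{-N}$ for Gaussian entries but at least $e^{-N/2-o(N)}$ for Rademacher entries.
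\end{proposition}

This differs from the top eigenvalue, for which Rademacher and Gaussian entries share the whole rate function \cite{GH20}. When the updates are bounded, neither the threshold nor subgaussianity is needed. Consider the following weakening of (A1), which covers every fixed centered law of variance one.
\begin{itemize}
\item[(A1$'$)] $X$ has i.i.d.\ centered entries of variance $1/N$, and $NX_{11}^2$ is uniformly integrable in $N$.
\end{itemize}

\begin{theorem}\label{thm:bounded}
Assume (A1$'$) and (A2)--(A4), with $F_t,G_t$ bounded and $\nu_0$ compactly supported. Then $(\mu_N,\nu_N)$ satisfies the full large deviation principle in the weak topology, with speed $N$ and good rate function $I$.
\end{theorem}

\subsection{Notation}

Bold letters denote arrays indexed by rows or columns. We write $|\cdot|$ for Euclidean and Frobenius norms in fixed dimension. For arrays,
\[
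\ip{\bm a,\bm a'}=\frac1N\sum_ia_i\cdot a_i',\qquad \norm{\bm a}^2=\ip{\bm a,\bm a},\qquad \norm{\bm a}_0=\frac1N\sum_i\min(|a_i|,1).
\]
For events $E_N$ we put $\cL(E_N)=\limsup_N\frac1N\log\PP(E_N)$. The index $N$ may range over any infinite set, so every statement also holds along subsequences. Constants $c,C>0$ do not depend on $N$ and may change from line to line.

\section{Proof Approach: Cavities of Sublinear Size}

We first find the probability of a small Wasserstein ball. We then use a cavity containing $o(N)$ rows and columns to control the configurations that such balls miss. This section states both results, and Appendix~\ref{app:proofs} contains all proofs.

\subsection{Local Large Deviations}

Removing a cavity produces a system with additional side information, so we work in a class closed under this operation.

\begin{definition}\label{def:iter}
An \emph{iteration} has a set $V$ of \emph{sites}, split into two \emph{sides} of sizes $(1+o(1))N$ and $(\alpha+o(1))N$. Its matrix is $A=\left(\begin{smallmatrix}0&X\\X^\top&0\end{smallmatrix}\right)$, with $X$ as in (A1). Each site $a$ has a \emph{seed} $x_a$ of fixed dimension. The seeds are independent of each other and of $X$, and identically distributed on each side. Their laws may depend on $N$, but are uniformly subgaussian and converge weakly. Each step $k=1,\dots,K$ is assigned a side and computes a \emph{query} and a \emph{field},
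\[
\bq^k=f_k(\bx,\by^1,\dots,\by^{k-1}),\qquad \by^k=A\bq^k .
\]
The fixed function $f_k$ acts site by site. It is zero on the side of $k$ and Lipschitz on the other side, so that $\by^k$ is supported on the side of $k$.
\end{definition}

A GFOM is an iteration with queries $\bm\theta,\bm v^0,\bm u^1,\bm v^1,\dots,\bm u^T$.

The state $z_a=(x_a,y_a)$ lies in the disjoint union of two Euclidean spaces, one for each side. A pair of laws is encoded as the measure $\rho=\mu+\alpha\nu$ on this union. In particular $\rho_N=\mu_N+\alpha\nu_N$, and $\rho_0$ denotes the limiting seed law. Independence and products are understood side by side. Relative entropies and squared $W_2$ distances are summed over the sides with weights $1$ and $\alpha$. We denote the resulting distance by $W$, and the complete space of measures with finite second moment by $\cP_2$. Weak convergence is metrized by the transport distance $\mathsf d$ with cost $\min(|z-z'|,1)$, and $\cE^\eps$ is the $\eps$-neighborhood of a set $\cE$ for $\mathsf d$. Closed $W$-balls are weakly compact.

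Regard $q=(q^k)$ and $y=(y^k)$ as $\R^K$-valued functions of $z$, and let
\[
Q(\rho)=\int qq^\top d\rho,\qquad M(\rho)=\int qy^\top d\rho .
\]
Then $\rho$ is balanced when $M$ is symmetric. Let $\rho^{Q,0}$ be the measure under which $x\sim\rho_0$ and, on each side, $y$ is an independent centered Gaussian whose covariance is $Q$ restricted to the steps of that side. Formula \eqref{eq:rate} becomes
\[
I(\rho)=H(\rho\mid\rho^{Q,0})-\tfrac14\tr(Q^+MQ^+M)
\]
for balanced $\rho\in\cP_2$, and $I=\infty$ otherwise.

\begin{theorem}\label{thm:local}
For every iteration and every $\rho\in\cP_2$,
\begin{equation}\label{eq:local}
\lim_{r\downarrow0}\liminf_N\frac1N\log\PP\big(W(\rho_N,\rho)\le r\big)=\lim_{r\downarrow0}\cL\big(W(\rho_N,\rho)\le r\big)=-I(\rho).
\end{equation}
The function $I$ has a unique zero $\rho_*$, and $\cL(W(\rho_N,\rho_*)\ge r)<0$ for all $r>0$. For a GFOM, $\rho_*=\mu_*+\alpha\nu_*$.
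\end{theorem}

\subsection{Cavity Derivation of the Tail Exponent}

\paragraph{Warmup: One Large Coordinate.} One would like to obtain Theorem~\ref{thm:main} by covering $\{\Phi\ge\eps\}$ with finitely many balls. This fails because $\rho_N$ is not exponentially tight for $W$. Take $\bm h=X^\top\bm w$. With probability about $e^{-mN/2}$ we have $w_1\approx\sqrt{mN}$, and then each $h_j$ receives the extra term $\sqrt m\cdot\sqrt NX_{1j}$. We say that mass $m$ has \emph{localized}. The extra term retains the law of the entries, and it is the source of Proposition~\ref{prop:sharp}.

\paragraph{Proof Sketch.} Put all sites with very large states into a cavity $S$ of size $o(N)$. Both $S$ and the trajectories on it can be fixed at a cost $e^{o(N)}$. The other sites then form a new iteration, in which the influence of the cavity is an independent centered seed of variance $O(m)$. Theorem~\ref{thm:local} applies to this iteration. Since the new seed is centered, its effect on observables is of order $m$ rather than $\sqrt m$, while producing the mass costs at least $cm$. Near $\rho_*$ the rate function is almost flat, so a delocalized perturbation achieves the same effect for less than $cm$.

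Fixing a localized part through a net of small entropy is an idea from the eigenvalue problem \cite{AGH21,CDG23}. A union bound over decoupled sets of $o(N)$ sites appears in \cite{DLZ21}.

\subsection{Key Technical Theorem: The Cost of Localization}

Localization can destroy balance in the weak limit, so we need to extend $I$ to unbalanced measures. Consider parameters $p=(Q,R)$, where $Q$ is positive definite with $Q_{kl}=0$ for steps of different sides, and $R$ is strictly lower triangular with $R_{kl}=0$ for steps of the same side. Let $\rho^p$ be the law of $(x,y)$ obtained by solving recursively
\[
y=g+R\,q(x,y),\qquad (x,g)\sim\rho^{Q,0}.
\]
Suppose that $Q=Q(\rho)$ is invertible, with Cholesky factorization $Q=LL^\top$. Let $B_<$ be the strictly lower triangular part of $B=L^{-1}M(\rho)L^{-\top}$, and define
\begin{equation}\label{eq:param}
p(\rho)=(Q,\,LB_<L^{-1}),\qquad \tilde I(\rho)=H(\rho\mid\rho^{p(\rho)}).
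\end{equation}
We check in Appendix~\ref{app:local} that $\tilde I=I$ on balanced measures.

\begin{theorem}\label{thm:key}
Suppose that $Q(\rho_*)$ is invertible. Fix $\Lambda$ and let $\Omega_\Lambda=\{\norm A_{\rm op}\le\Lambda,\ \norm\bx\le\Lambda\}$. There are $c_0,r_0>0$, depending on the law of the entries only through $\sigma$, with the following property. Let $r\le r_0$, and let
\[
E_N\subseteq\Omega_\Lambda\cap\{W(\rho_N,\rho_*)\le r\}
\]
be events with $\kappa:=-\cL(E_N)\le r$. Then there are $\rho\in\cP_2$ and $m\in[0,r^2]$ such that
\begin{equation}\label{eq:key}
\kappa\ge\tilde I(\rho)+c_0\big(m+|M(\rho)-M(\rho)^\top|\big),
\end{equation}
and, for some outcomes in $E_N$ along a subsequence, $\rho_N\to\rho$ weakly and $\int|z|^2d\rho_N\to\int|z|^2d\rho+m$.
\end{theorem}

Thus the localized mass and the loss of balance are both paid for linearly, on top of the full cost $\tilde I(\rho)$ of the remaining sites.

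\appendix
\section{Remaining Proofs}\label{app:proofs}

By Lemma~\ref{lem:subg}, $\cL(\Omega_\Lambda^c)\le-c\Lambda^2$ for large $\Lambda$. On $\Omega_\Lambda$, induction on $k$ gives $\norm\bz\le C$ and the \emph{stability} bound
\begin{equation}\label{eq:stab}
\norm{\tilde\by-\by}\le C\max_k\norm{\tilde\by^k-Af_k(\bx,\tilde\by)}\qquad\text{for every array }\tilde\by .
\end{equation}
The constant in \eqref{eq:stab} depends only on $\Lambda$, $K$ and the Lipschitz constants. On each side, $N^{-1}$ times a sum over sites equals the $\rho_N$-integral up to a factor $1+o(1)$.

\subsection{Local Large Deviations: Proof of Theorem~\ref{thm:local}}\label{app:local}

\subsubsection{Gaussian Disorder}

We first prove \eqref{eq:local} for Gaussian $X$. We refer to the negative of its left side as the rate at $\rho$.

\paragraph{Dependent queries.} Let $\cK$ be the set of $k$ such that $q^k$ is not in the span of $q^1,\dots,q^{k-1}$ in $L^2(\rho)$. Then $q=\Theta q^\cK$ $\rho$-a.e., where row $k$ of $\Theta$ involves only steps $l\le k$ of the same side as $k$. The \emph{reduced iteration} has steps $k\in\cK$ and non-linearities $f_k(x,\Theta y^\cK)$.

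If $\rho_N\to\rho$ in $W$ along outcomes in $\Omega_\Lambda$, then
\[
\norm{\by-\Theta\by^\cK}\le\Lambda\norm{\bq-\Theta\bq^\cK}\to0 .
\]
Since $\Lambda$ is arbitrary, the rate is infinite unless $y=\Theta y^\cK$ $\rho$-a.e. So is $I(\rho)$, because $\rho^{Q,0}$ satisfies this relation.

Suppose that the relation holds, and let $\rho^\cK$ be the law of $(x,y^\cK)$. If $\rho_N\to\rho$, then $\by^\cK$ solves the reduced iteration up to $o(1)$. Conversely, if the reduced empirical measure tends to $\rho^\cK$, then $\Theta$ applied to the reduced orbit solves the original iteration up to $o(1)$. By \eqref{eq:stab}, the two rates agree. The two values of $I$ agree as well, because
\[
Q=\Theta Q^\cK\Theta^\top,\qquad M=\Theta M^\cK\Theta^\top,\qquad \Theta^\top Q^+\Theta=(Q^\cK)^{-1}.
\]
We may therefore assume that $Q$ is invertible.

\paragraph{The identity $I=\tilde I$.} Let $\rho$ be balanced and write $p(\rho)=(Q,R)$. The functions $e=L^{-1}q$ are orthonormal in $L^2(\rho)$. Put $\zeta=L^{-1}(y-Rq)=L^{-1}y-B_<e$. Then
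\begin{equation}\label{eq:orth}
\int\zeta^ke^l\,d\rho=B_{lk}-B_{kl}=0\qquad(l<k).
\end{equation}
The map $y\mapsto y-Rq$ preserves volume, so $\log(d\rho^{p(\rho)}/d\rho^{Q,0})=\frac12(|L^{-1}y|^2-|\zeta|^2)$. By \eqref{eq:orth}, the integral of this function against $\rho$ is $\frac12|B_<|^2$. As $B$ is symmetric with zero diagonal, this equals $\frac14\tr(Q^{-1}MQ^{-1}M)$. Hence $I(\rho)=\tilde I(\rho)$.

\paragraph{Induction on $K$.} The case $K=0$ is Lemma~\ref{lem:sanov}. Symmetry of $A$ gives $\ip{\bq^k,\by^l}=\ip{\by^k,\bq^l}$, so the rate at an unbalanced measure is infinite. Let $\rho$ be balanced, and let $\rho^-$ be the law of $z^-=(x,y^{<K})$.

Condition on a past $\bz^-$ whose empirical measure is close to $\rho^-$, and orthonormalize the queries into $\bm e^1,\dots,\bm e^K$. We use Gaussian conditioning \cite{Bol14,BM11}: given the past, the compression of $A$ to the orthogonal complement of the earlier queries has its unconditioned law. Thus
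\[
\bm\zeta^K:=A\bm e^K-\sum_{l<K}\ip{\bm e^K,A\bm e^l}\bm e^l\ \overset{d}{=}\ \bm g-P\bm g,
\]
where $\bm g$ is standard Gaussian on the side of $K$, and $P$ projects onto the span of $\bm e^1,\dots,\bm e^{K-1}$.

Given the past, $\by^K$ and $\bm\zeta^K$ determine each other by a site-wise linear relation. As the past approaches $\rho^-$, its coefficients tend to those relating $y^K$ and $\zeta^K$ under $\rho$. Hence $\rho_N\to\rho$ if and only if the past tends to $\rho^-$ and, on the side of $K$, the empirical law of $(\bz^-,\bm\zeta^K)$ tends to the law $\hat\lambda$ of $(z^-,\zeta^K)$ under $\rho$.

In this last event, we can replace $\bm g-P\bm g$ by $\bm g$ without changing the rate. In one direction, $P\bm g$ is independent of $\bm g-P\bm g$, and $\norm{P\bm g}\to0$ in probability. In the other, if the empirical law of $(\bz^-,\bm g)$ tends to $\hat\lambda$, then $\norm{P\bm g}\to0$ by \eqref{eq:orth}.

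By Lemma~\ref{lem:sanov}, the rate at $\rho$ is therefore $\tilde I(\rho^-)$ plus the weighted conditional relative entropy of $\zeta^K$ given $z^-$ with respect to $N(0,1)$. The chain rule identifies this sum with $\tilde I(\rho)$.

\subsubsection{Comparison for Bounded Queries}

The next two lemmas use only (A1$'$).

\begin{lemma}\label{lem:robust}
For all $\eps,\Gamma>0$ there is $\delta>0$ such that, for large $N$ and with probability at least $1-e^{-\Gamma N}$, every $\bm a\in[-1,1]^V$ with $\norm{\bm a}_0\le\delta$ satisfies $\norm{A\bm a}_0\le\eps$.
\end{lemma}

\begin{proof}
Let $\bar A$ be $A$ with the entries of modulus above $1$ set to zero. Since $\PP(|X_{11}|>1)=o(1/N)$, the probability that more than $\eps N$ entries of $X$ are removed is at most $(o(1))^{\eps N}$.

A truncated entry satisfies $|\E\bar X|\le1/N$ and $\E\bar X^2\le1/N$. Hence, for $\bm s\in\{\pm1\}^V$, $\bm t\in\{0,\pm1\}^V$ and $\lambda>0$,
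\[
\PP(\bm s^\top\bar A\bm t>uN)\le\exp\big(C_\lambda|\operatorname{supp}\bm t|-\lambda uN\big).
\]
Take a union bound over the $6^{|V|}$ pairs, and use convexity in $\bm t$. With $\lambda=1$ we get $\sum_i|(\bar A\bm t)_i|\le DN$ on $[-1,1]^V$, for some $D=D(\Gamma)$. Taking $\lambda$ large and then $\beta$ small, we get $\sum_i|(\bar A\bm t)_i|\le\eps N$ if in addition $|\operatorname{supp}\bm t|\le\beta N$. Each statement fails with probability at most $e^{-2\Gamma N}$.

Now split $\bm a$ at the level $\eps/D$. If $\delta\le\beta\eps/D$, its large part has at most $\beta N$ entries. So $\norm{A\bm a}_0\le4\eps$, and we rename $\eps$.
\end{proof}

Comparing disorder-averaged likelihoods by Lindeberg's method is an idea of \cite{DLZ21}. Our iteration has no likelihood, so we create one by random rounding.

\begin{lemma}\label{lem:compare}
Suppose that the $f_k$ are bounded and that $X,X'$ satisfy (A1$'$). For every Borel set $\cE$ and every $\eps>0$,
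\[
\cL_X(\rho_N\in\cE)\le\cL_{X'}(\rho_N\in\cE^\eps).
\]
\end{lemma}

\begin{proof}
Given $\eta>0$, choose a probability kernel $\chi(s\mid y)$ from $\R$ to a finite grid with two properties. It is bounded below and has three bounded derivatives in $y$. Also, $|s-y|\le\eta$ with probability at least $1-\eta$ whenever $|y|\le1/\eta$. A smooth partition of unity, mixed with the uniform law, will do. Define the rounded orbit $\hat\by$, with queries $\hat\bq^k=f_k(\bx,\hat\by)$, by drawing independently $\hat y_a^k\sim\chi(\cdot\mid(A\hat\bq^k)_a)$ on the side of $k$.

Given the seeds and $X$, a fixed grid array $\bm s$ has probability
\[
\prod_{k,a}\chi\big(s_a^k\mid(Af_k(\bx,\bm s))_a\big).
\]
View this as a function $\ell(t)$ of one entry $X_{ij}=t$. At most $K$ factors vary with $t$, and the queries in them are fixed and bounded. Hence $|\ell^{(n)}(t)|\le C_\eta\ell(0)$ for $n\le3$, and
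\[
\E\,\ell(X_{ij})=\ell(0)+\frac{\ell''(0)}{2N}+O\big(\ell(0)\,\E\min(X_{ij}^2,|X_{ij}|^3)\big).
\]
The last expectation is $o(1/N)$. Replacing $X_{ij}$ by $X'_{ij}$ thus multiplies the averaged probability of $\bm s$ by $1+o(1/N)$, uniformly. After all entries are replaced, the two laws of $(\bx,\hat\by)$ agree up to a factor $e^{o(N)}$.

It remains to remove the rounding, for either matrix. Fix $\Gamma,\delta>0$. The number of sites with $|(A\hat\bq^k)_a|>1/\eta$ is at most $N\norm{A(\eta\hat\bq^k)}_0$, which Lemma~\ref{lem:robust} controls. The number of other roundings that err by more than $\eta$ is dominated by a $\mathrm{Bin}(K|V|,\eta)$ variable. So for small $\eta$, outside probability $Ce^{-\Gamma N}$,
\[
\norm{\hat\by^k-A\hat\bq^k}_0\le\delta\qquad\text{for all }k .
\]
The arrays $\hat\bq^k-\bq^k$ are bounded, and $\norm{\hat\bq^k-\bq^k}_0\le C\sum_{l<k}\norm{\hat\by^l-\by^l}_0$. If $\delta$ is small, $K$ applications of Lemma~\ref{lem:robust} give $\mathsf d(\hat\rho_N,\rho_N)<\eps/2$ outside probability $Ce^{-\Gamma N}$. Let $\Gamma\to\infty$.
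\end{proof}

\subsubsection{Cavity Estimates}

We return to (A1). For $S\subseteq V$, let $\bq^S,\by^S,\rho_N^S$ belong to the iteration run on $V\setminus S$, with the arrays extended by zero. Let $\mathcal F_S$ be generated by the seeds and the minor of $A$ on $V\setminus S$. Put $m_\delta=\max_{|S|\le\delta N}\norm{\bz\one_S}^2$.

\begin{lemma}\label{lem:cavity}
For each $\Lambda$ there is $c>0$ such that, for every $u>0$, all sufficiently small $\delta$, and any events $\mathcal A_S\in\mathcal F_S$,
\[
\PP\Big(\Omega_\Lambda\cap\bigcup_{|S|\le\delta N}\big(\mathcal A_S\cap\{\norm{\bz\one_S}^2>u\}\big)\Big)\le e^{-cuN}\max_{|S|\le\delta N}\PP(\mathcal A_S)
\]
for large $N$. In particular, $\cL(m_\delta>u)<0$ for small $\delta$.
\end{lemma}

\begin{proof}
Let $Y_S=\norm{\bx\one_S}^2+\norm{(A\bq^S)\one_S}^2$. Applying \eqref{eq:stab} to $\by^S$ gives $\norm{\bz\one_S}^2\le C(Y_S+\delta)$ on $\Omega_\Lambda$. Also, $\Omega_\Lambda$ is contained in the $\mathcal F_S$-measurable event $\{\norm{\bq^S}\le C\}$. On that event, the vectors $(x_a,(A\bq^S)_a)$, $a\in S$, are conditionally independent and uniformly subgaussian. Therefore
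\[
\E[e^{c'NY_S}\mid\mathcal F_S]\le2^{|S|}.
\]
Apply Markov's inequality, and sum over the $e^{O(\delta\log(1/\delta))N}$ sets $S$.
\end{proof}

If $m_\delta\le u$, then fewer than $\delta N$ states have $|z_a|^2>2u/\delta$, for large $N$. Projecting them onto the ball of radius $\sqrt{2u/\delta}$ moves $\rho_N$ by at most $2\sqrt u$. Measures on that ball form a $W$-compact set. Hence, for a finite family of balls independent of $N$,
\begin{equation}\label{eq:cover}
m_\delta\le u\ \Longrightarrow\ \rho_N\text{ lies in one of finitely many closed $W$-balls of radius }3\sqrt u .
\end{equation}

\begin{lemma}\label{lem:upgrade}
If the $f_k$ are bounded and $\cE$ is weakly compact, then for every $r>0$,
\[
\inf_{\eps>0}\cL(\rho_N\in\cE^\eps)\le\cL\big(W(\rho_N,\cE\cap\cP_2)\le r\big).
\]
\end{lemma}

\begin{proof}
Let $\ell$ be the left side, which we may assume finite, and let $u=(r/6)^2$. Choose $\Lambda$ with $\cL(\Omega_\Lambda^c)<\ell$, and take $c$ from Lemma~\ref{lem:cavity}. Then choose $\eps'$ with $\cL(\rho_N\in\cE^{3\eps'})<\ell+cu$.

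On $\Omega_\Lambda$ and for $|S|\le\delta N$, the restriction of $\by$ solves the iteration on $V\setminus S$ with error at most $\Lambda\norm{\bq\one_S}\le C\sqrt\delta$. So $\mathsf d(\rho_N,\rho^S_N)<\eps'$ if $\delta$ is small. The events $\mathcal A_S=\{\rho_N^S\in\cE^{2\eps'}\}$ then have probability at most $\PP(\rho_N\in\cE^{3\eps'})+\PP(\Omega_\Lambda^c)$, and Lemma~\ref{lem:cavity} gives
\[
\cL(\rho_N\in\cE^{\eps'},\,m_\delta>u)<\ell .
\]
It follows that $\cL(\rho_N\in\cE^\eps,\,m_\delta\le u)\ge\ell$ for every $\eps\le\eps'$, with this one $\delta$. Each ball in \eqref{eq:cover} either meets $\cE$ or is at positive $\mathsf d$-distance from it. For small $\eps$, the last event therefore forces $W(\rho_N,\cE\cap\cP_2)\le6\sqrt u$.
\end{proof}

\subsubsection{Subgaussian Disorder}

Let $\ell_X=\lim_{r\downarrow0}\cL_X(W(\rho_N,\rho)\le r)$. We show that $\ell_X\le\ell_{X'}$ whenever $X$ and $X'$ satisfy (A1). Assume $\ell_X>-\infty$, and fix $\Lambda$ such that $\cL(\Omega_\Lambda^c)<\ell_X$ for both matrices.

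Given $r>0$, clip $f_k$ at a level so high that the clipped function $\check f_k$ satisfies $\norm{f_k-\check f_k}_{L^2(\rho)}\le r$. Let $\check\rho_N$ be the empirical measure of the clipped iteration. For any array $\bz$ whose empirical measure is within $s$ of $\rho$, we have $\norm{(f_k-\check f_k)(\bz)}\le C(r+s)$. By \eqref{eq:stab}, on $\Omega_\Lambda$, if either of $\rho_N,\check\rho_N$ is within $s$ of $\rho$, then the other is within $C(r+s)$. The constant does not depend on $r$ or on the clipping level.

Let $\cE$ be the closed $W$-ball of radius $2Cr$ about $\rho$. Lemmas~\ref{lem:compare} and~\ref{lem:upgrade} give
\[
\ell_X\le\cL_X(\check\rho_N\in\cE)\le\inf_\eps\cL_{X'}(\check\rho_N\in\cE^\eps)\le\cL_{X'}\big(W(\check\rho_N,\rho)\le(2C+1)r\big).
\]
Undoing the clipping yields $\ell_X\le\cL_{X'}(W(\rho_N,\rho)\le C'r)$, and we let $r\downarrow0$.

By the Gaussian case, $\ell_X=-I(\rho)$ along every subsequence. For each $r$, apply this to a subsequence attaining the lower limit in \eqref{eq:local}. This proves \eqref{eq:local}.

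\subsubsection{The Zero of the Rate Function}

\paragraph{Existence.} We claim that every $W$-closed set $\cE_0$ with $\cL(\rho_N\in\cE_0)=0$ contains a zero of $I$. Suppose that $\cL(\rho_N\in\cE_{n-1})=0$. By Lemma~\ref{lem:cavity} and \eqref{eq:cover}, intersecting $\cE_{n-1}$ with a suitable closed ball of radius $2^{-n}$ gives a set $\cE_n$ with the same property. By completeness, these nested sets have a common point, and $I$ vanishes there by \eqref{eq:local}. In particular, $I$ has a zero.

\paragraph{Uniqueness.} We use induction on $K$, the only zero for $K=0$ being $\rho_0$. By \eqref{eq:local}, a zero $\rho$ projects to a zero $\rho^-$ for $K-1$ steps. The marginal $\rho^-$ determines $\cK$, $\Theta$ and $p=p(\rho^\cK)$, since none of these involves $y^K$. Then $I(\rho)=0$ forces $\rho^\cK=\rho^p$ and $y=\Theta y^\cK$. So the zero $\rho_*$ is unique, and the claim above gives $\cL(W(\rho_N,\rho_*)\ge r)<0$.

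\paragraph{Identification.} Suppose first that the non-linearities are smooth, and let $\rho$ be the DMFT law. Equations \eqref{eq:dmft} say that $y=g+Rq$, with $(x,g)\sim\rho^{Q,0}$, $Q=Q(\rho)$ and $R_{kl}=\int\partial_{g^l}q^k\,d\rho$. Gaussian integration by parts gives $\int qg^\top d\rho=RQ$.

If $Qa=0$, then $a^\top q=a^\top g=0$ a.e.\ and $a^\top RQ=0$, so that $a^\top y=0$ a.e. Thus $y=\Theta y^\cK$. The relations $y=g+Rq$ and $\int qg^\top d\rho=RQ$ pass to the reduced iteration, with $R$ replaced by the rows $\cK$ of $R\Theta$. We may therefore take $Q$ invertible. Now $M=RQ+QR^\top$ is symmetric and $B_<=L^{-1}RL$. Hence $\rho=\rho^{p(\rho)}$ and $I(\rho)=0$.

Finally, mollifying Lipschitz non-linearities at scale $\eta$ moves $\rho_N$ by $O(\eta)$ on $\Omega_\Lambda$, by \eqref{eq:stab}. It therefore moves $\rho_*$ by $O(\eta)$, and $\rho_*$ is the limit of the mollified DMFT laws. \qed

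\subsection{The Cost of Localization: Proof of Theorem~\ref{thm:key}}

Let $G(\rho)$ be the Gram matrix of $(q,y)$ in $L^2(\rho)$, and put $G_*=G(\rho_*)$ and $p_*=p(\rho_*)$. The map $G$ is locally Lipschitz for $W$, and $p(\rho)$ is a smooth function of $G(\rho)$ near $G_*$. On each side, $\log(d\rho_*/d\rho^p)$ is a constant plus a quadratic form in $(q,y)$, with coefficients smooth in $p$. Therefore
\begin{equation}\label{eq:xi}
H(\rho\mid\rho^p)=H(\rho\mid\rho_*)+\Xi(p,G(\rho))
\end{equation}
for a smooth function $\Xi$. We have $\Xi(p_*,\cdot)=0$ and $\Xi(p,G_*)=H(\rho_*\mid\rho^p)\ge0$. So the gradient of $\Xi$ vanishes at $(p_*,G_*)$, and near this point
\begin{equation}\label{eq:flat}
|\nabla\Xi(p,G)|\le C\big(|p-p_*|+|G-G_*|\big).
\end{equation}

\paragraph{Choosing the cavity.} Pass to a subsequence along which $\PP(E_N)=e^{-\kappa N+o(N)}$. We may pass to further subsequences, and replace $E_N$ by the most likely of $e^{o(N)}$ events covering it. All limits below are uniform on $E_N$.

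Measures with bounded second moment form a weakly compact set. Covering it by at most $N$ balls of vanishing $\mathsf d$-radius, we can arrange that $\rho_N\to\rho$ weakly for a deterministic $\rho$. Then $W(\rho,\rho_*)\le r$. Let $S=\{a:|z_a|>n_N\}$. If $n_N\to\infty$ slowly enough, the empirical measure on $V\setminus S$ converges to $\rho$ in $W$. Since $|S|\le CN/n_N^2=o(N)$, we may take $S$ deterministic.

A bounded ball in dimension $o(N)$ has an $o(1)$-net of size $e^{o(N)}$. So we may also assume that $\norm{\bz\one_S-\bar\bz}\to0$ for a deterministic array $\bar\bz=(\bar\bx,\bar\by)$ supported on $S$, and that the following limits exist:
\[
a_0=\lim\norm{\bar\bx},\qquad a_k=\lim\norm{\bar\by^k}.
\]
Put $a_{<k}=\sum_{l=0}^{k-1}a_l$ and $m=\sum_{k=0}^Ka_k^2$. Then $\int|z|^2d\rho_N\to\int|z|^2d\rho+m$. An optimal coupling matches $S$ with a vanishing part of $\rho_*$, so $m\le r^2$. The arrays $\bar\bq^k=f_k(\bar\bz)\one_S$ satisfy $\norm{\bar\bq^k}\le Ca_{<k}+o(1)$. Define
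\[
\bm\xi^k=A\bar\bq^k,\qquad \bm\omega^k=A\bar\by^k .
\]
The first array is the field that the cavity exerts on the other sites. The second will certify that the fields inside the cavity are large.

Both arrays have bounded norm on $E_N$. Repeat the argument that produced $S$, now for $(\bz,\bm\xi,\bm\omega)$ on $V\setminus S$. This gives a deterministic set $S_1$ of size $o(N)$ such that, on $V'=V\setminus(S\cup S_1)$, the empirical measure of $(\bz,\bm\xi,\bm\omega)$ converges in $W$ to some $\rho'$. Its $z$-marginal is $\rho$, and $\int(|\xi|^2+|\omega|^2)\,d\rho'\le Cm$. Convergence in $W$ on $V\setminus S$ implies $\norm{\bz\one_{S_1}}\to0$, and hence
\begin{equation}\label{eq:qbar}
\norm{\bq^k\one_{S\cup S_1}-\bar\bq^k}\to0 .
\end{equation}
Split the identity $\ip{\bar\by^k,\by^k}=\ip{\bm\omega^k,\bq^k}$ between $V'$ and its complement. In the limit, we obtain
\begin{equation}\label{eq:cert}
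\int\omega^kq^k\,d\rho'\ge a_k^2-Ca_ka_{<k}.
\end{equation}

\paragraph{The iteration outside the cavity.} For $a\in V'$, the vector $(\xi_a,\omega_a)$ is a fixed linear function of the entries joining $a$ to $S$. These vectors are i.i.d.\ on each side, and independent of $\bx$ and of the minor on $V'$. Along a subsequence, their laws converge to a centered law $\varrho$ with
\begin{equation}\label{eq:psi2}
\norm{\xi^k}_{\psi_2}\le Ca_{<k},\qquad \norm{\omega^k}_{\psi_2}\le Ca_k .
\end{equation}
Consider the iteration on $V'$ with seeds $(x,\xi,\omega)$, fields $y^\circ$ and non-linearities $f_k(x,y^\circ+\xi)$. Let $I'$ be its rate function, written in the coordinates $y=y^\circ+\xi$. By \eqref{eq:qbar}, the array $\by-\bm\xi$ solves this iteration up to $o(1)$ on $E_N$. By \eqref{eq:stab}, its empirical measure tends to $\rho'$ on $E_N$.

This iteration is independent of the seeds in $S$. Moreover, $E_N$ implies $\norm{\bx\one_S}\ge a_0-o(1)$, an event of probability at most $e^{-ca_0^2N+o(N)}$. Theorem~\ref{thm:local} therefore gives
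\begin{equation}\label{eq:cost}
\kappa\ge ca_0^2+I'(\rho').
\end{equation}

Let $\Delta=\int q\xi^\top d\rho'$, so that $|\Delta|\le Cr$. Since $I'(\rho')$ is finite, $M(\rho)-\Delta$ is symmetric, and
\begin{equation}\label{eq:imb}
|M(\rho)-M(\rho)^\top|\le2|\Delta| .
\end{equation}
For small $r_0$, the matrix $Q=Q(\rho)$ is invertible. Let $p'=(Q,R')$ be given by \eqref{eq:param} with $M(\rho)-\Delta$ in place of $M(\rho)$. Then $|p'-p(\rho)|\le C|\Delta|$ and $|p'-p_*|\le Cr$.

The identity $I=\tilde I$ for the new iteration reads $I'(\rho')=H(\rho'\mid\tau)$. Under $\tau$, the pairs $(x,g)\sim\rho^{Q,0}$ and $(\xi,\omega)\sim\varrho$ are independent, and $y=g+\xi+R'q(x,y)$. Explicitly,
\[
\frac{d\tau}{d(\rho^{p'}\otimes\varrho)}=e^Z,\qquad Z=(y-R'q)^\top Q^{-1}\xi-\tfrac12\xi^\top Q^{-1}\xi .
\]

\paragraph{The entropy bound.} Take $\lambda,\lambda_*\in(0,1)$, to be chosen below; the constants $C$ will not depend on them. Let $\lambda_k=\lambda^k$, and set
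\[
U=\sum_{k=1}^K\lambda_k\,\omega^kq^k+\lambda_*\,q^\top\frac{\Delta}{|\Delta|}\,\xi,\qquad \Psi(z)=\log\int e^{U+Z}\,d\varrho(\xi,\omega),
\]
omitting the last term of $U$ if $\Delta=0$. The chain rule, followed by Gibbs' variational inequality conditionally on $z$, gives
\begin{equation}\label{eq:gibbs}
H(\rho'\mid\tau)\ge H(\rho\mid\rho^{p'})+\int U\,d\rho'-\int\Psi\,d\rho .
\end{equation}
By Jensen's inequality and \eqref{eq:psi2},
\[
-Cm\le\Psi(z)\le Cm(1+|z|^2).
\]
Also $|\int U\,d\rho'|\le Cr$, so \eqref{eq:cost} and \eqref{eq:gibbs} imply $H(\rho\mid\rho^{p'})\le Cr$. The measures $\rho^p$ are uniformly subgaussian for $p$ near $p_*$. Hence Lemma~\ref{lem:pinsker} gives
\begin{equation}\label{eq:swap}
\int\Psi\,d\rho\le\int\Psi\,d\rho^{p'}+Cm\sqrt r .
\end{equation}

Now work on one side, with the measures normalized to mass one. Under $\tau$, the vector $q$ has bounded subgaussian norm, so
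\[
\norm U_{\psi_1}\le C\Big(\sum_k\lambda_ka_k+\lambda_*\sqrt m\Big)\le Cr .
\]
For small $r_0$, Jensen's inequality and Lemma~\ref{lem:subg} give
\[
\E_{\rho^{p'}}\Psi\le\log\E_\tau e^U\le\E_\tau U+C\norm U_{\psi_1}^2 .
\]
We bound the mean by causality. Under $\tau$, the query $q^k$ is a Lipschitz function of $(x,g,\xi^1,\dots,\xi^{k-1})$. Setting these $\xi^l$ to zero changes it by at most $Ca_{<k}$ in $L^2$, and makes it independent of the centered vector $(\xi,\omega)$. Thus $|\E_\tau\omega^kq^k|\le Ca_ka_{<k}$ and $|\E_\tau q\xi^\top|\le Cm$. Summing over the sides,
\begin{equation}\label{eq:psi}
\int\Psi\,d\rho^{p'}\le C\sum_{k=1}^K\big(\lambda_ka_ka_{<k}+\lambda_k^2a_k^2\big)+C\lambda_*m .
\end{equation}

\paragraph{Conclusion.} Combining \eqref{eq:cert}, \eqref{eq:cost} and \eqref{eq:gibbs}--\eqref{eq:psi},
\[
\kappa\ge H(\rho\mid\rho^{p'})+\lambda_*|\Delta|+\Big[ca_0^2+\sum_{k=1}^K\big(\lambda_ka_k^2-C\lambda_ka_ka_{<k}-C\lambda_k^2a_k^2\big)\Big]-C(\lambda_*+\sqrt r)\,m .
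\]
For $0\le l<k$ we have $\lambda_ka_ka_l\le\sqrt\lambda\,(\lambda_ka_k^2+\lambda_la_l^2)$. So we can fix $\lambda$ small enough that the bracket is at least $2c_1m$, for a constant $c_1>0$. Next fix $\lambda_*$ and $r_0$ such that $C(\lambda_*+\sqrt{r_0})\le c_1$. By \eqref{eq:xi} and \eqref{eq:flat},
\[
H(\rho\mid\rho^{p'})\ge\tilde I(\rho)-Cr|\Delta| .
\]
After decreasing $r_0$ once more, we get $\kappa\ge\tilde I(\rho)+c_1m+\frac12\lambda_*|\Delta|$. Together with \eqref{eq:imb}, this proves \eqref{eq:key}. \qed

\subsection{Proof of Main Result}

\subsubsection{Reduction to the Non-Degenerate Case}

Take $\cK$ and $\Theta$ at $\rho_*$. The measure $\rho_*^\cK$ is of the form $\rho^p$, so it is equivalent to the product of $\rho_0$ and Lebesgue measure. By continuity, the relation $q=\Theta q^\cK$ holds at $(x,\Theta y^\cK)$ for every $x\in\operatorname{supp}\rho_0$ and every $y^\cK$. The seeds of a GFOM have law exactly $\rho_0$. Hence, almost surely and for every $N$, the orbit is $\Theta$ applied to the reduced orbit. By \eqref{eq:local}, the reduction does not change $J$. We may thus assume that $Q(\rho_*)$ is invertible, and then all states lie in $\operatorname{supp}\rho_*$ almost surely.

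Write $\Phi(\rho)=\int\varphi\,d\rho$, where $\varphi$ is continuous and $|\varphi|\le C_\varphi(1+|z|^2)$. Consider the linear map
\[
D(\rho)=\big(\Phi(\rho),\,M(\rho)-M(\rho)^\top\big),
\]
which vanishes at $\rho_*$. Let $\cV$ be the finite-dimensional space of all $D(s\rho_*)$, where $s$ is bounded and has $\rho_*$-mean zero on each side.

Suppose that a linear functional annihilates $\cV$. The corresponding combination of $\varphi$ and the functions $q^ky^l-q^ly^k$ is then $\rho_*$-a.e.\ constant on each side, and by continuity it is constant on each side of $\operatorname{supp}\rho_*$. Hence $D(\rho)\in\cV$ for every $\rho\in\cP_2$ carried by $\operatorname{supp}\rho_*$.

For a GFOM, $\rho_N$ is exactly balanced, so $(\Phi(\rho_N),0)\in\cV$ almost surely. If $(1,0)\notin\cV$, this forces $\Phi(\rho_N)=0$, which is the first alternative in Theorem~\ref{thm:main}. From now on, assume that $(1,0)\in\cV$.

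\subsubsection{Small Corrections Are Cheap}

\begin{lemma}\label{lem:adjust}
There is $C_1$ such that the following holds for all small $\beta>0$. Suppose that $\tilde I(\rho)<\infty$ and $|G(\rho)-G_*|+|\Phi(\rho)|\le\beta$. For every $\mathsf v\in\cV$ with $|\mathsf v|\le\beta$, there is $\tilde\rho\in\cP_2$ with
\[
D(\tilde\rho)=D(\rho)+\mathsf v,\qquad \tilde I(\tilde\rho)\le\tilde I(\rho)+C_1\beta|\mathsf v| .
\]
\end{lemma}

\begin{proof}
Assume $\mathsf v\ne0$, and let $t=|\mathsf v|/\beta\le1$. The vector $D(\rho)+\mathsf v/t$ lies in $\cV$ and has norm at most $C\beta$. Using a fixed linear right inverse, write it as $D(s\rho_*)$ with $\sup|s|\le C\beta\le1$. Set
\[
\tilde\rho=(1-t)\rho+t(1+s)\rho_* .
\]
This measure has the required value of $D$. By convexity, $H(\tilde\rho\mid\rho_*)\le H(\rho\mid\rho_*)+Ct\beta^2$. Moreover $|G(\tilde\rho)-G(\rho)|\le Ct\beta$, so by \eqref{eq:flat} the term $\Xi$ in \eqref{eq:xi} changes by at most $Ct\beta^2$.
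\end{proof}

\subsubsection{Conclusion of Proof of Theorem~\ref{thm:main}}

Fix $\Lambda$ with $\cL(\Omega_\Lambda^c)\le-1$, and take $c_0,r_0$ from Theorem~\ref{thm:key}. Fix a small $\beta$ with $C_1\beta(1+C_\varphi)\le c_0$. Then fix $r\le\min(r_0,1)$ such that, on the closed $W$-ball $\mathcal B$ of radius $r$ about $\rho_*$,
\[
|G(\rho)-G_*|+|\Phi(\rho)|\le\beta,\qquad C_\varphi r^2+|M(\rho)-M(\rho)^\top|\le\beta .
\]
By Theorem~\ref{thm:local}, $\cL(\rho_N\notin\mathcal B)\le-\kappa_0$ for some $\kappa_0\in(0,r]$. The same $\kappa_0$ works for all laws with a given $\sigma$, since we may apply the theorem to a nearly worst law for each $N$. By \eqref{eq:local}, $I\ge\kappa_0$ outside $\mathcal B$.

Lemma~\ref{lem:adjust}, with $\rho=\rho_*$, $\mathsf v=(\eps,0)$ and $\eps$ in place of $\beta$, gives $J(\eps)\le C_1\eps^2$. Choose $\eps_0\le\beta$ with $C_1\eps_0^2<\kappa_0$, and let $0<\eps<\eps_0$. Near-minimizers for $J(\eps)$ then lie in $\mathcal B$.

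\paragraph{Lower bound.} Let $\rho$ be a near-minimizer. Lemma~\ref{lem:adjust} with $\mathsf v=(\eta,0)$ gives a balanced measure in the $W$-open set $\{\Phi>\eps\}$, of rate at most $I(\rho)+C_1\beta\eta$. Applying \eqref{eq:local} and letting $\eta\downarrow0$, we get
\[
\liminf_N\frac1N\log\PP(\Phi(\rho_N)\ge\eps)\ge-J(\eps).
\]

\paragraph{Upper bound.} Let $\kappa=-\cL(\Phi(\rho_N)\ge\eps)$. We have just shown that $\kappa\le J(\eps)<\kappa_0$. Hence the events
\[
E_N=\{\Phi(\rho_N)\ge\eps\}\cap\Omega_\Lambda\cap\{\rho_N\in\mathcal B\}
\]
also satisfy $\cL(E_N)=-\kappa$. Take $\rho\in\mathcal B$ and $m$ from Theorem~\ref{thm:key}. Weak lower semicontinuity of the integral of $C_\varphi(1+|z|^2)-\varphi\ge0$ gives $\Phi(\rho)\ge\eps-C_\varphi m$. Apply Lemma~\ref{lem:adjust} with
\[
\mathsf v=\big(\Phi(\rho)+C_\varphi m,\,0\big)-D(\rho)\in\cV .
\]
The resulting $\tilde\rho$ is balanced and has $\Phi(\tilde\rho)\ge\eps$. By \eqref{eq:key},
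\[
J(\eps)\le I(\tilde\rho)\le\tilde I(\rho)+C_1\beta\big(C_\varphi m+|M(\rho)-M(\rho)^\top|\big)\le\kappa .
\]

\paragraph{Size of $J$.} Let $\rho\in\mathcal B$ have $I(\rho)\le1$, and put $p=p(\rho)$. By Lemma~\ref{lem:pinsker}, $G(\rho)$ and $\Phi(\rho)$ are within $C\sqrt{I(\rho)}$ of $G(\rho^p)$ and $\Phi(\rho^p)$. The latter two are Lipschitz in $p$, because the $p$-derivative of the log-density of $\rho^p$ is $O(1+|z|^2)$.

Let $p_k$ consist of the leading $k\times k$ blocks of $p$. It is a smooth function of the Gram matrix of $(q^{\le k},y^{<k})$ under $\rho$. Under $\rho^p$, this Gram matrix depends only on $p_{k-1}$. Therefore
\[
|p_k-p_{*,k}|\le C\sqrt{I(\rho)}+C|p_{k-1}-p_{*,k-1}| .
\]
By induction $|p-p_*|\le C\sqrt{I(\rho)}$, and so $|\Phi(\rho)|\le C\sqrt{I(\rho)}$. This gives $J(\eps)\ge c\eps^2$. \qed

\subsection{Larger Deviations: Proofs of Proposition~\ref{prop:sharp} and Theorem~\ref{thm:bounded}}

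\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Take $\theta=v^0=0$, $u^1=w^1$, $\psi=0$ and $\phi=-\cos(\pi h^1)$. Let $s=e^{-\pi^2/2}$, $\eps=3s/2$ and $\alpha\ge8/s^2$. Under $\nu_*$ we have $h^1\sim N(0,1)$, so the event in question is $\int\phi\,d\nu_N\ge s/2$.

Every centered Gaussian law gives $\phi$ a negative mean. Since $C_v=0$, Pinsker's inequality in \eqref{eq:rate} yields $J(\eps)\ge\alpha s^2/8\ge1$. Given $\bm w^1$, the $h_j^1$ are i.i.d. For Gaussian entries they are centered Gaussians, and Hoeffding's inequality bounds the probability by $e^{-ds^2/8}\le e^{-N}$.

For Rademacher entries, require that $|w_1^1-\sqrt N|\le1$, and that the other $w_i^1$ have modulus at most $\log N$ and mean square within $N^{-1/4}$ of one. This has probability $e^{-N/2+o(N)}$. On this event,
\[
\E[\phi(h_j^1)\mid\bm w^1]=-\prod_{i=1}^N\cos\big(\pi w_i^1/\sqrt N\big)\to s,
\]
so the conditional probability of the deviation tends to one.
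\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
After clipping $\theta$ and $v^0$ outside their support, all queries are bounded. Let $X$ first be Gaussian. The rate of small $\mathsf d$-balls about any $\rho$ is at most $I(\rho)$ by \eqref{eq:local}. It is at least $I(\rho)$ by \eqref{eq:local} and Lemma~\ref{lem:upgrade} with $\cE=\{\rho\}$. The events $\Omega_\Lambda$ bound second moments, and so give exponential tightness in the weak topology. Matching local bounds and exponential tightness imply the full principle with a good rate function \cite[Theorem~4.1.11, Lemma~1.2.18]{DZ98}.

For general $X$, Lemma~\ref{lem:compare} transfers the lower bound on balls. It also bounds $\cL_X(\rho_N\in\cE)$ by $-\inf_{\cE^{2\eps}}I$ for closed $\cE$. This tends to $-\inf_\cE I$ as $\eps\downarrow0$, because $I$ is good.
\end{proof}

\section{Subgaussian variables and relative entropy}

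The first lemma collects standard facts from \cite[Chapter~2 and Theorem~4.4.5]{Ver18}.

\begin{lemma}\label{lem:subg}
Independent centered variables satisfy $\norm{\sum_iY_i}_{\psi_2}^2\le C\sum_i\norm{Y_i}_{\psi_2}^2$, and a centered $Y$ satisfies $\log\E e^Y\le C\norm Y_{\psi_2}^2$. For any $Y,Y'$ we have $\norm{YY'}_{\psi_1}\le\norm Y_{\psi_2}\norm{Y'}_{\psi_2}$. If $\norm U_{\psi_1}\le c$, then $\log\E e^U\le\E U+C\norm U_{\psi_1}^2$. Under (A1), $\PP(\norm X_{\rm op}>\Lambda)\le e^{-c\Lambda^2N}$ for all large $\Lambda$, with constants depending on $\sigma$ and $\alpha$.
\end{lemma}

\begin{lemma}[\cite{BV05}]\label{lem:pinsker}
Let $\mu,\nu$ be probability measures on $\R^n$, with $\nu$ subgaussian, and let $H=H(\mu\mid\nu)$. Then $\int(1+|z|^2)\,d|\mu-\nu|\le C(\sqrt H+H)$, where $C$ depends only on the subgaussian norm of $|z|$ under $\nu$.
\end{lemma}

The last lemma is a conditional, local form of Sanov's theorem. We include the usual proof.

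\begin{lemma}\label{lem:sanov}
Let $g_1,\dots,g_n$ be i.i.d.\ with law $\varrho_n$, where the $\varrho_n$ are uniformly subgaussian and converge weakly to $\varrho$. For deterministic points $t_i$ of a fixed Euclidean space, let $\lambda_n$ and $\hat\lambda_n$ be the empirical laws of $(t_i)$ and $(t_i,g_i)$. Let $\hat\lambda$ have finite second moment and first marginal $\lambda$, and put $H=H(\hat\lambda\mid\lambda\otimes\varrho)$.
\begin{enumerate}
\item If $a<H$, there is $r>0$ such that $\PP(W_2(\hat\lambda_n,\hat\lambda)\le r)\le e^{-an}$ for large $n$ and all $(t_i)$.
\item If $a>H$ and $r>0$, there is $r'>0$ such that $\PP(W_2(\hat\lambda_n,\hat\lambda)\le r)\ge e^{-an}$ for large $n$, whenever $W_2(\lambda_n,\lambda)\le r'$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first part, the variational formula for entropy gives a bounded Lipschitz $F$ with $\int F\,d\hat\lambda-\log\int e^Fd(\lambda\otimes\varrho)>a$. The event forces $W_2(\lambda_n,\lambda)\le r$. By Markov's inequality and the AM--GM inequality, its probability is at most
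\[
e^{-n(\int Fd\hat\lambda-Cr)}\Big(\int e^Fd(\lambda_n\otimes\varrho_n)\Big)^n .
\]
This is at most $e^{-an}$ for small $r$ and large $n$.

For the second part, it suffices to treat sequences with $\lambda_n\to\lambda$ in $W_2$. Let $\chi(t,\cdot)$ be the conditional density of $\hat\lambda$ with respect to $\varrho$. Truncate it at a high level, restore its mass by adding a function of $t$, and mix it with the constant density. Then approximate it almost everywhere by Lipschitz functions with the same bounds, and renormalize. By dominated convergence, these steps change $H$, and $\hat\lambda$ in $W_2$, by arbitrarily little. So we may assume that $\chi$ is Lipschitz, bounded, and bounded away from zero.

Now draw each $g_i$ from the law proportional to $\chi(t_i,\cdot)\varrho_n$. By the law of large numbers, $\hat\lambda_n\to\hat\lambda$ weakly and in second moment, and the log-likelihood ratio is $nH+o(n)$, all in probability. Undoing the change of measure proves the bound.
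\end{proof}

\end{document}
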